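# THE INCLUSION-DEPTH FORMULA FAILS OVER TWO LETTERS: A COUNTEREXAMPLE TO LUO'S CONJECTURE, A LINEAR EXCESS FOR ALMOST EVERY WORD, AND A MEASURE THAT IS MONOTONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** At COLT 2005 Luo asked whether, over every alphabet with at least two letters, the inclusion depth of a non-erasing pattern $p$ equals $2|p|-\#\mathrm{var}(p)-1$. The same note conjectures that a strict inclusion $L(p)\subsetneq L(q)$ always forces $2|p|-\#\mathrm{var}(p)>2|q|-\#\mathrm{var}(q)$. This is known for inclusions realised by a morphism and for patterns of length at most 8. We refute the conjecture and answer the question in the negative. Over $\{0,1\}$ we construct arbitrarily long patterns, $p$ with no repeated variable and $q$ with no terminal, for which $L(p)\subsetneq L(q)$ and the inequality fails by an amount linear in $|p|$. It still fails if the coefficient 2 is replaced by any number below $21/10$. Consequently there is an $\varepsilon>0$ such that almost every binary word of length $n$ has inclusion depth at least $(2+\varepsilon)n$. We also prove that $11|p|-\#\mathrm{var}(p)$ is strictly monotone over $\{0,1\}$, so the formula is wrong only by a constant factor. The counterexample is specific to two letters, and computability of the inclusion depth remains open. No proof uses computation.

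## 1. Introduction

**Patterns and inclusion depth.** A *pattern* is a non-empty string of terminals from an alphabet $\Sigma$ and of variables. Its *language* $L(p)$ consists of its images under the substitutions that fix the terminals and send each variable to a word of $\Sigma^+$. These languages were introduced by Angluin [2]. Inclusion between them is undecidable [6], even for terminal-free patterns over two letters [11].

The *inclusion depth* $\mathrm{ID}_\Sigma(p)$ is the largest number of steps in a chain of strict inclusions of pattern languages from $L(p)$ up to $L(x_1)=\Sigma^+$. Luo [8] introduced it to measure the mind changes needed to identify a pattern from positive data (see also [9]). Question 1 of [8] asks whether it is computable. Question 2 asks whether, for every alphabet with at least two letters,

$$\mathrm{ID}_\Sigma(p)=2|p|-\#\mathrm{var}(p)-1, \tag{1}$$

where $\#\mathrm{var}(p)$ counts the distinct variables of $p$.

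**The conjecture, and earlier work on it.** For real $\lambda$ put

$$\mu_\lambda(r)=\lambda|r|-\#\mathrm{var}(r),\qquad \mu=\mu_2 .$$

Call $\mu_\lambda$ *monotone* if $L(p)\subsetneq L(q)$ implies $\mu_\lambda(p)>\mu_\lambda(q)$. Conjecture 1 of [8] says that $\mu$ is monotone. The note proposes it as the route to (1), identifies the binary alphabet as the case to be settled, and reports a computer check up to length 7.

The closest work is [7]. It proves the conjecture whenever $p$ is the image of $q$ under a non-erasing substitution of patterns, and it verifies the binary case up to length 8. It leaves open the inclusions that no such substitution realises, whose existence goes back to [2]. We show that the conjecture fails among them.

**Results.** All results are for $\Sigma=\{0,1\}$.

- *The conjecture is false* (Theorem 4.1). For every $\lambda<21/10$ there are $\varepsilon>0$ and arbitrarily long patterns with $L(p)\subsetneq L(q)$ and $\mu_\lambda(q)\ge\mu_\lambda(p)+\varepsilon|p|$. No variable is repeated in $p$, and $q$ is terminal-free.
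- *The formula is false for almost every word* (Theorem 6.1 and Corollary 6.2). There is a word $z$ such that (1) fails for every pattern containing $z$ as a factor. For some $\varepsilon>0$, all but a vanishing fraction of the words of length $n$ have depth at least $(2+\varepsilon)n$, where (1) predicts $2n-1$. So the answer to Question 2 is no.
- *A larger coefficient works* (Theorem 5.2). The measure $\mu_{11}$ is monotone, so the depth is linear in the length.
- *Mind changes* (Corollary 6.3). After a first example of large length $n$, the optimal worst-case number of mind changes lies between $(2+\varepsilon)n$ and $11n$.

**The idea.** The number $|r|-\#\mathrm{var}(r)$ counts the constraints that a pattern $r$ imposes on its shortest words. The conjecture says that each additional constraint must be paid for with more than one letter of length.

The simplest constraints are $xx$ and $xyx$. Finding an instance of either can cost two extra letters. However, the two patterns are expensive on different words. A suitable random choice among three such patterns, made at a random position, costs less than one letter on average on every word (§3).

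A single pattern $q$ cannot make random choices. Instead, we let it contain many variants, and we choose its alignment with the given word. Under the best alignment only a small proportion of the variants meet a word that they do not match. Each of these is moved onto a neighbouring terminal block of $p$, and the word it should have matched is absorbed by repeated variables of $q$. Those variables normally stand in for terminals, but a small proportion of them can take arbitrary values (§4).

**What is not claimed.** We do not answer Question 1, and we give no counterexample over three or more letters. Our patterns are far too long for exhaustive search, and we do not determine the shortest counterexample. The constants $21/10$ and $11$ have not been optimised. The proofs have not been machine-checked.

**Provenance.** Several devices are borrowed. The union bound that reduces a distribution to a short list in Proposition 3.2 is in the manner of Ahlswede [1] and Newman [10]. Averaging over alignments is a shifting argument of the kind used by Hochbaum and Maass [5]. Letting a part of $q$ match either the real input or a dummy text is familiar from the undecidability proofs in [4, 6]. The connection between chains and mind changes is standard [8, 9]. The only external theorem used is Azuma's inequality.

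## 2. Preliminaries

**Conventions.** From now on $\Sigma=\{0,1\}$, and we omit it from the notation. Put $c(r)=|r|-\#\mathrm{var}(r)$, so that $\mu(r)=|r|+c(r)$. A pattern *matches* the words of its language.

Each occurrence of the symbol $*$ denotes a variable that occurs nowhere else. Thus $*^j$ matches exactly the words of length at least $j$. A pattern of length at least 2 is *open* if it begins and ends with $*$. If a substitution maps an open pattern onto a factor of a word $v$, then it can be made to map the pattern onto $v$ by changing only the images of those two variables.

The next two lemmas are elementary. The first is essentially in [2].

**Lemma 2.1.** *If $L(p)\subseteq L(q)$ then $|q|\le|p|$. If moreover $|q|=|p|$, then $\#\mathrm{var}(p)\le\#\mathrm{var}(q)$, with equality only if $p$ and $q$ agree up to renaming of variables.*

*Proof.* The shortest words of $L(r)$ have length $|r|$, and there are $2^{\#\mathrm{var}(r)}$ of them. This gives both inequalities. The shortest words also determine $r$ up to renaming. A position carries a terminal exactly when all of them have that letter there. Two of the other positions carry the same variable exactly when each shortest word has equal letters at the two. □

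**Lemma 2.2.** *Let $r'$ arise from $r$ by replacing one occurrence of a terminal, or of a repeated variable, by $*$. Then $L(r)\subsetneq L(r')$ and $\mu(r')=\mu(r)-1$. Consequently $\mathrm{ID}(r)\ge\mu(r)-1$ for every pattern $r$.*

*Proof.* The inclusion is clear. It is strict because $r'$ has one more variable, and hence twice as many shortest words. After $c(r)$ such steps we reach $*^{|r|}$. Deleting variables one at a time gives $|r|-1$ further strict steps. □

We use Azuma's inequality [3] in the following form. If $X_1,\dots,X_N$ take values in $[0,4]$, are adapted to a filtration, and each has conditional expectation at most $\beta$ given the past, then for $\eta>0$

$$\Pr\bigl[X_1+\dots+X_N>(\beta+\eta)N\bigr]\le \exp(-\eta^2N/32).$$

## 3. Patterns that cannot all be avoided at once

**Three short patterns.** Put

$$\gamma_1=xx,\qquad \gamma_2=x{*}x,\qquad \gamma_4=x{*}{*}{*}x .$$

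Then $|\gamma_h|=h+1$ and $c(\gamma_h)=1$. Let $u=u_1u_2\cdots$ be an infinite binary word. The *delay* $\kappa_h(i)$ is the least $d\ge0$ such that $u_i\cdots u_{i+h+d}$ has a suffix in $L(\gamma_h)$.

**Lemma 3.1.** *All delays are at most 4. For every $u$ and every set $I$ of $M$ consecutive positions,*

$$\sum_{i\in I}\bigl(5\kappa_1(i)+5\kappa_2(i)+\kappa_4(i)\bigr)\le 10M+8 .$$

*Proof.* Let $e_i=0$ if $u_i=u_{i+1}$, and $e_i=1$ otherwise. For a binary string $\pi$, let $[\pi]$ be the number of $i\in I$ such that $e_ie_{i+1}\cdots$ begins with $\pi$. We use two observations.

(a) If $u_i=u_{i+h}$, then $\kappa_h(i)=0$.

(b) If $h\ge2$ and $u_{i+j}\ne u_i$, then $\kappa_h(i)\le j$. Indeed, the alphabet is binary, so $u_{i+h+j}$ equals $u_i$ or $u_{i+j}$. Any word of length at least $h+1$ with equal first and last letters lies in $L(\gamma_h)$.

The first two delays are bounded as follows.

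| $e_ie_{i+1}\cdots$ begins with | 00 | 010 | 011 | 10 | 11 |
|---|---|---|---|---|---|
| $u_iu_{i+1}\cdots$, up to complement | 000 | 0011 | 0010 | 011 | 010 |
| $\kappa_1(i)\le$ | 0 | 0 | 0 | 1 | 2 |
| $\kappa_2(i)\le$ | 0 | 2 | 1 | 1 | 0 |

The last bound on $\kappa_1$ holds because both $0100$ and $0101$ end in a square. The other entries follow from (a), from (b), or directly from the displayed letters. Hence

$$\sum_{i\in I}\bigl(\kappa_1(i)+\kappa_2(i)\bigr)\le 2M-2[00]-[011]. \tag{2}$$

By (a), $\kappa_4(i)=0$ unless $e_i\cdots e_{i+3}$ contains an odd number of ones. In that case (b) bounds $\kappa_4(i)$ by the position of the first one, which is at most 4. So

$$\sum_{i\in I}\kappa_4(i)\le[1000]+2[0100]+3[0010]+4[0001]+2[0111]+[1011]+[1101]+[1110].$$

Shifting $I$ by $j$ places changes any count by at most $j$. Therefore $[110]+[111]=[11]\le[011]+[111]+1$, which gives $[110]\le[011]+1$. In the same way,

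$$[1000]+[0100]\le[00]+2,\qquad [0010]+[0001]\le[00],\qquad [0111]\le[011],$$

$$[1011]\le[011]+1,\qquad [1101]\le[110],\qquad [1110]\le[110]+1 .$$

Thus $\sum_{i\in I}\kappa_4(i)\le6[00]+5[011]+8$. Adding five times (2) proves the lemma. □

**A list of long patterns.** In the next statement it is essential that $B$ does not depend on the length $t$ of the list.

**Proposition 3.2.** *For every $\theta\in(10/11,1)$ there are $\alpha\in(0,1)$ and a positive integer $B$ with the following property. Let $t\ge1$, let $n$ be sufficiently large in terms of $\theta$ and $t$, and let $D$ be any word of length $n$. Put $N=\lfloor\alpha n\rfloor$. Then there are open terminal-free patterns $A_0,\dots,A_{t-1}$ such that:*

1. *$|A_i|=n-\lceil\theta N\rceil$ and $c(A_i)=N$ for all $i$;*
2. *every $A_i$ matches $D$;*
3. *every word of length at least $n$ is matched by $A_i$ for all but at most $B$ indices $i$.*

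*Proof.* Choose an integer $M\ge1$ such that $\eta=\theta-10/11-1/M$ is positive. Put $\alpha=1/(M+7)$ and $B=\lceil 64/(\alpha\eta^2)\rceil$.

*A random pattern.* For $\nu=1,\dots,N$ choose $j_\nu$ uniformly from $\{1,\dots,M\}$, and choose $h_\nu=1,2,4$ with probabilities $5/11,\ 5/11,\ 1/11$. All choices are independent. Let

$$A=*^{j_1}\gamma_{h_1}\,*^{j_2}\gamma_{h_2}\cdots *^{j_N}\gamma_{h_N}\,*^{j_0},$$

where the $N$ short patterns use disjoint variables and $j_0$ is chosen so that $|A|=n-\lceil\theta N\rceil$. This length is at least $(M+6)N$, and the part before $*^{j_0}$ has length at most $(M+5)N$. So $j_0\ge1$ for large $n$. The pattern $A$ is open, and $c(A)=N$.

*A fixed word is almost always matched.* Fix a word $v$ of length $n$, and extend it by zeros to an infinite word $u$. Set $b_0=0$ and

$$i_\nu=b_{\nu-1}+j_\nu+1,\qquad X_\nu=\kappa_{h_\nu}(i_\nu),\qquad b_\nu=i_\nu+h_\nu+X_\nu .$$

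By the definition of the delay, $*^{j_\nu}\gamma_{h_\nu}$ matches $u_{b_{\nu-1}+1}\cdots u_{b_\nu}$. Also $b_N+j_0=|A|+\sum_\nu X_\nu$. Hence, if $\sum_\nu X_\nu\le\theta N$, then $b_N+j_0\le n$ and $A$ matches $v$.

Given the first $\nu-1$ pairs of choices, $i_\nu$ is uniform on $M$ consecutive positions and independent of $h_\nu$. By Lemma 3.1 the conditional expectation of $X_\nu$ is at most $(10M+8)/(11M)\le\theta-\eta$. Azuma's inequality gives, for large $n$,

$$\Pr[v\notin L(A)]\le \exp(-\eta^2N/32)\le \exp(-\alpha\eta^2n/64)\le \exp(-n/B).$$

*All words at once.* Take $t+B$ independent copies of $A$. The probability that some word of length $n$ is missed by $B$ of them is at most $2^n\binom{t+B}{B}\exp(-n)$. This is less than 1 for large $n$, so we may fix an outcome in which every word of length $n$ is missed by fewer than $B$ copies. Keep $t$ of the copies that match $D$. An open pattern that matches the first $n$ letters of a word matches the whole word, so (3) holds. □

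## 4. The counterexample

**Theorem 4.1.** *For every real $\lambda<21/10$ there are $\varepsilon>0$ and arbitrarily long patterns $p,q$ over $\{0,1\}$ such that*

$$L(p)\subsetneq L(q),\qquad |q|<|p|,\qquad \mu_\lambda(q)\ge\mu_\lambda(p)+\varepsilon|p| .$$

*No variable occurs twice in $p$, and $q$ contains no terminal. In particular, Conjecture 1 of* [8] *is false.*

The proof occupies this section.

**Parameters.** Choose $\theta\in(10/11,1)$ with $(\lambda-1)\theta<1$, and take $\alpha$ and $B$ from Proposition 3.2. Let $k\ge2$ be an integer. It will be fixed at the end, in terms of $\lambda$, $\theta$ and $\alpha$ only.

The *table* $T$ is the concatenation of all $2^k$ words of length $k$, followed by one more 0. Put

$$s=|T|,\qquad a=s(k+1)+1,\qquad t=2Bsk^3,\qquad G=kt .$$

For a positive multiple $J$ of $k$, put

$$H=J\binom{G-1}{k-1},\qquad m=H+H/k,\qquad n=m(a+s),$$

$$D=(0^aT)^m,\qquad F=(*^aT)^m .$$

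Both $D$ and $F$ have length $n$. The number $t$ does not depend on $J$. So for every sufficiently large $J$, Proposition 3.2 supplies $N$ and patterns $A_0,\dots,A_{t-1}$ for this word $D$.

**Cells and rows.** A *cell* is a word $vT$ with $|v|\ge a$, and $0^aT$ is the *blank cell*. Thus $D$ consists of $m$ blank cells, and every word of $L(F)$ consists of $m$ cells.

A *row* is a pattern

$$Z=*\,\mathbf y_1*\mathbf y_2\cdots*\mathbf y_s\,*,$$

where each $\mathbf y_i$ is a string of $k$ variables and these $ks$ variables are distinct. We call them the *shared variables* of the row. A row is open and has length $a$.

A *value* of a row assigns a single letter to each shared variable. The *zero value* assigns 0 to all of them. The row matches a word *with* a given value if some substitution extending that value maps it onto the word.

**Lemma 4.2.** *Let $Z$ be a row.*

1. *For every cell there is a value with which $Z$ matches it. For the blank cell, the zero value is such a value.*
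2. *With every value, $Z$ matches every concatenation of $s$ cells.*

*Proof.* For (1), map $Z$ symbol by symbol onto the first $a$ letters of the cell, and use openness. For (2), the word assigned to $\mathbf y_i$ has an occurrence in the table of the $i$-th cell that uses neither the first nor the last letter of that cell. Map $\mathbf y_i$ there. The $s+1$ remaining gaps are non-empty, and we assign them to the symbols $*$. □

**The two patterns.** The pattern $p$ is

$$p=P_1P_2\cdots P_{G+t},\qquad P_j=D\,(FD)^k,$$

with new variables in every copy of $F$. No variable is repeated in $p$.

For each $k$-element set $S\subseteq\{1,\dots,G\}$, each $l\in\{1,\dots,k\}$ and each $j\in\{1,\dots,J\}$, take a row $Z_{S,l,j}$. Different rows have disjoint shared variables. For $1\le i\le G$ and $1\le l\le k$, let $Y_{i,l}$ be the concatenation, in any fixed order, of the $H$ rows $Z_{S,l,j}$ with $i\in S$ and $1\le j\le J$.

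Thus $Z_{S,l,j}$ has exactly $k$ occurrences, one in $Y_{i,l}$ for each $i\in S$. They have the same shared variables, but each has its own symbols $*$.

Let $A_{i,l}$ be a copy of $A_{i\bmod t}$ in new variables, and put

$$q=Q_1Q_2\cdots Q_G,\qquad Q_i=A_{i,1}Y_{i,1}\,A_{i,2}Y_{i,2}\cdots A_{i,k}Y_{i,k}.$$

The pattern $q$ is terminal-free. The patterns $Y_{i,l}$, $Q_i$ and $q$ are all open.

**Proposition 4.3.** $L(p)\subseteq L(q)$.

*Proof.* Let $w\in L(p)$. Write

$$w=W_1\cdots W_{G+t},\qquad W_j=D\,F_{j,1}\,D\,F_{j,2}\,D\cdots F_{j,k}\,D,$$

where each $F_{j,l}$ is a word of $L(F)$. Each $F_{j,l}$ has length at least $n$. Fix a factorisation of it into $m$ cells.

*Step 1: the alignment.* For $1\le i\le G$ and $0\le o<t$, call the pair $(i,o)$ *bad* if $A_{i\bmod t}$ fails to match one of the words $F_{i+o,1},\dots,F_{i+o,k}$.

For a fixed value of $i+o$, the possible indices $i$ are distinct modulo $t$. By Proposition 3.2(3), at most $kB$ of them give a bad pair. So there are at most $(G+t)kB\le2GkB$ bad pairs in all. We can therefore fix an offset $o$ such that the set $\Phi=\{i:(i,o)\text{ is bad}\}$ satisfies

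$$|\Phi|\le\frac{2GkB}{t}=\frac{G}{sk^2}. \tag{3}$$

*Step 2: the targets.* We assign to each part of $Q_i$ a block of $W_{i+o}$ as its target:

| | target of $A_{i,l}$ | target of $Y_{i,l}$ |
|---|---|---|
| $i\notin\Phi$ | $F_{i+o,l}$ | the copy of $D$ just after $F_{i+o,l}$ |
| $i\in\Phi$ | the copy of $D$ just before $F_{i+o,l}$ | $F_{i+o,l}$ |

In both cases the $2k$ targets are consecutive and in the correct order. Each $A_{i,l}$ matches its target. In the first case this follows from the definition of $\Phi$, and in the second from Proposition 3.2(2). The variables of $A_{i,l}$ occur nowhere else, so these matches can be chosen independently. It remains to match all the $Y_{i,l}$ to their targets, using a single value for each row.

*Step 3: allotting cells.* Call the occurrence of $Z_{S,l,j}$ in $Y_{i,l}$ *special* if $S\setminus\{i\}$ meets $\Phi$, and *ordinary* otherwise. By (3), the number of special occurrences in $Y_{i,l}$ is at most

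$$|\Phi|\,J\binom{G-2}{k-2}=|\Phi|\,H\,\frac{k-1}{G-1}\le|\Phi|\,H\,\frac kG\le\frac H{sk}.$$

The target of $Y_{i,l}$ consists of $m$ cells. Going from left to right, allot the next cell to each ordinary occurrence and the next $s$ cells to each special one. This uses at most $H+H/k=m$ cells. The allotment does not depend on any values of rows.

*Step 4: choosing values.* Consider a row $Z_{S,l,j}$. There are three cases.

- If $S\cap\Phi=\emptyset$, all its occurrences are ordinary and have been allotted blank cells. Give it the zero value.
- If $S\cap\Phi=\{i\}$, its occurrence in $Y_{i,l}$ is ordinary and all the others are special. By Lemma 4.2(1) there is a value with which it matches the cell allotted to the ordinary occurrence. Give it that value.
- If $|S\cap\Phi|\ge2$, all its occurrences are special. Give it the zero value.

With these values every ordinary occurrence matches its cell by Lemma 4.2(1), and every special occurrence matches its $s$ cells by Lemma 4.2(2). Different occurrences have no symbol $*$ in common, so all these matches come from one substitution.

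Finally, $Y_{i,l}$ is open, so it absorbs any unallotted cells of its target. In the same way $Q_i$ absorbs the unused copy of $D$ in $W_{i+o}$, and $q$ absorbs the unused words $W_j$ at the two ends of $w$. Only images of symbols $*$ change in these steps. Hence $w\in L(q)$. □

**The count.**

*Proof of Theorem 4.1.* All constants implied by $O(\cdot)$ below are absolute. Since $s/(a+s)<1/k$, $m=H(1+1/k)$ and $n\ge k$, we have

$$ma=n\bigl(1+O(1/k)\bigr),\qquad Ha=n\bigl(1+O(1/k)\bigr),\qquad Hs<n/k,$$

$$N=n\bigl(\alpha+O(1/k)\bigr),\qquad \lceil\theta N\rceil=n\bigl(\theta\alpha+O(1/k)\bigr).$$

Put $U=Gkn$. As $G+t=G(1+1/k)$,

$$|p|=(G+t)(2k+1)n=U\bigl(2+O(1/k)\bigr),$$

$$\#\mathrm{var}(p)=(G+t)k\,ma=U\bigl(1+O(1/k)\bigr).$$

The pattern $q$ consists of $Gk$ patterns $A_{i,l}$ and $GkH$ occurrences of rows. Each occurrence has $s+1$ symbols $*$. There are $GH$ distinct rows, each with $ks$ shared variables. Hence

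$$|q|=Gk\bigl(n-\lceil\theta N\rceil+Ha\bigr)=U\bigl(2-\theta\alpha+O(1/k)\bigr),$$

$$\#\mathrm{var}(q)=Gk\bigl(n-\lceil\theta N\rceil-N+H(2s+1)\bigr)=U\bigl(1-\theta\alpha-\alpha+O(1/k)\bigr).$$

It follows that $|p|-|q|=U(\theta\alpha+O(1/k))$ and

$$\mu_\lambda(q)-\mu_\lambda(p)=U\Bigl(\delta+O\bigl((1+|\lambda|)/k\bigr)\Bigr),\qquad\text{where }\delta=\alpha\bigl(1-(\lambda-1)\theta\bigr)>0 .$$

The numbers $\theta$, $\alpha$ and $\delta$ do not depend on $k$. Fix $k$ so large that $|q|<|p|\le3U$ and $\mu_\lambda(q)-\mu_\lambda(p)\ge\delta U/2$, and take $\varepsilon=\delta/6$.

The inclusion of Proposition 4.3 is strict, because $L(q)$ contains a word of length $|q|<|p|$. Letting $J$ grow gives arbitrarily long pairs. □

## 5. A measure that is monotone

The construction gains slightly more than one constraint for each letter of length it gives up. We now show that no inclusion between patterns of different lengths gains ten constraints per letter.

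**Lemma 5.1.** *Let $L(p)\subseteq L(q)$, and put $d=|p|-|q|$ and $g=c(q)-c(p)$. If $g\ge1$, then*

$$2^g\le\binom{g+d}{d}^2 .$$

*Proof.* Call a position of a pattern *new* if it carries the first occurrence of a variable, and *old* otherwise. A pattern $r$ has $c(r)$ old positions.

A *path* is a non-decreasing map $f:\{1,\dots,|q|\}\to\{0,\dots,d\}$. A pair $(j,b)$ with $0\le b\le d$ is *critical* if $j$ is old in $q$ and $j+b$ is new in $p$. For every path $f$ the map $j\mapsto j+f(j)$ is injective. So at least $g$ of the pairs $(j,f(j))$ are critical.

Let $w$ be one of the $2^{\#\mathrm{var}(p)}$ shortest words of $L(p)$. Fix a substitution mapping $q$ onto $w$. It defines a path $f_w$, with the image of the $j$-th symbol of $q$ beginning at position $j+f_w(j)$ of $w$.

We record part of $f_w$ as follows. Start with a counter $b=0$, and do the following for $j=1,\dots,|q|$ in turn.

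- While $(j,b)$ is critical and $b<f_w(j)$, write 0 and increase $b$ by one.
- If $(j,b)$ is now critical, write 1 and *select* $j$.

Since $f_w$ is non-decreasing, $b\le f_w(j)$ holds throughout. So $b=f_w(j)$ whenever $j$ is selected. The values of $b$ at the ends of the rounds themselves form a path, so at least $g$ positions are selected.

Cut the record after its $g$-th 1. It contains at most $d$ zeros, so there are at most $\binom{g+d}{d}$ possible records. Given $p$ and $q$, the record determines the first $g$ selected positions and their values under $f_w$. This is because a symbol is written exactly when the procedure visits a critical pair, and that symbol determines the next move.

Each of these $g$ positions $j$ is old in $q$. It carries either a terminal or a variable whose first occurrence is at some $j'<j$. Record also the restriction of $f_w$ to these at most $g$ positions $j'$. This restriction is non-decreasing, so there are again at most $\binom{g+d}{d}$ possibilities.

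Now fix both records, and consider the words $w$ that produce them. At each of $g$ specified new positions $j+f_w(j)$ of $p$, the letter of $w$ is either a specified terminal or a copy of the letter at the specified earlier position $j'+f_w(j')$. Reading from left to right, we see that there are at most $2^{\#\mathrm{var}(p)-g}$ such words. Summing over the records gives

$$2^{\#\mathrm{var}(p)}\le\binom{g+d}{d}^2\,2^{\#\mathrm{var}(p)-g}. \qquad\square$$

**Theorem 5.2.** *Over $\{0,1\}$, if $L(p)\subsetneq L(q)$ then $\mu_{11}(p)>\mu_{11}(q)$. Consequently every pattern $p$ satisfies*

$$2|p|-\#\mathrm{var}(p)-1\ \le\ \mathrm{ID}(p)\ \le\ 11|p|-\#\mathrm{var}(p)-10 .$$

*Proof.* Let $d$ and $g$ be as in Lemma 5.1. If $d=0$, the first claim follows from Lemma 2.1. Otherwise $d\ge1$, and since $\mu_{11}(p)-\mu_{11}(q)=10d-g$, we must exclude $g\ge10d$.

Suppose that $g\ge10d$. The binomial theorem gives $\binom{g+d}{d}10^{-d}\le1.1^{g+d}$, that is, $\binom{g+d}{d}\le11^d\cdot1.1^g$. Lemma 5.1 then yields $(2/1.21)^g\le121^d$. This is impossible, because $(2/1.21)^{10}>150$.

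The upper bound on the depth follows because $\mu_{11}$ takes integer values and $\mu_{11}(x_1)=10$. The lower bound is Lemma 2.2. □

## 6. Inclusion depth and mind changes

**Theorem 6.1.** *There is a binary word $z$ with the following property. If a pattern $r$ over $\{0,1\}$ contains $j$ disjoint occurrences of $z$ as a factor, then*

$$\mathrm{ID}(r)\ge2|r|-\#\mathrm{var}(r)-1+j .$$

*In particular, Question 2 of* [8] *has a negative answer.*

*Proof.* Take $p,q$ from Theorem 4.1 with $\lambda=2$. Let $z$ be the word obtained from $p$ by replacing every variable by 0. Define the *excess* of a pattern by $E(r)=\mathrm{ID}(r)-\mu(r)+1$. It is non-negative by Lemma 2.2. A strict inclusion $L(r)\subsetneq L(r')$ gives $\mathrm{ID}(r)\ge\mathrm{ID}(r')+1$, and hence

$$E(r)\ge E(r')+1+\mu(r')-\mu(r). \tag{4}$$

We prove $E(r)\ge j$ by induction on $j$, the case $j=0$ being known. Write $r=r_1zr_2$ at one of the $j$ occurrences. Rename the variables of $p$ and $q$ so that they do not occur in $r$.

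Since $p$ has no repeated variable, $r_1pr_2$ arises from $r$ by replacing terminals by $*$, one at a time. Lemma 2.2 and (4) give $E(r)\ge E(r_1pr_2)$.

Next, $L(r_1pr_2)\subseteq L(r_1qr_2)$, and the inclusion is strict because $|q|<|p|$. Also $\mu(r_1qr_2)-\mu(r_1pr_2)=\mu(q)-\mu(p)>0$. So (4) gives $E(r_1pr_2)\ge E(r_1qr_2)+1$. The pattern $r_1qr_2$ still contains the other $j-1$ occurrences of $z$, which completes the induction. □

**Corollary 6.2.** *For each fixed $v\ge0$ there is an $\varepsilon>0$ such that a uniformly random pattern $r\in\{0,1,x_1,\dots,x_v\}^n$ satisfies*

$$\mathrm{ID}(r)\ge(2+\varepsilon)n$$

*with probability tending to 1 as $n\to\infty$. The case $v=0$ is that of binary words.*

*Proof.* Cut $\lfloor n/|z|\rfloor$ disjoint blocks of length $|z|$ from $r$. They equal $z$ independently, each with probability $(v+2)^{-|z|}$. Put $\varepsilon=(v+2)^{-|z|}/(3|z|)$. By the law of large numbers, at least $2\varepsilon n$ blocks equal $z$ with probability tending to 1. Theorem 6.1 then gives $\mathrm{ID}(r)\ge2n-v-1+2\varepsilon n$, which suffices for large $n$. □

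**Learning.** A *text* for a language is an infinite sequence whose entries are exactly the words of that language. After each entry, a learner either conjectures a pattern or abstains. It *identifies* the pattern languages if, on every text for one of them, it eventually keeps to a single correct conjecture. A *mind change* is a conjecture that differs from the preceding conjecture.

**Corollary 6.3.** *There is an $\varepsilon>0$ such that, for all large $n$, every learner identifying the binary pattern languages makes at least $(2+\varepsilon)n$ mind changes on some text, for one of these languages, whose first word has length $n$. Some computable learner identifies them with at most $11n$ mind changes on every such text.*

*Proof.* By Corollary 6.2 there are a word $w$ of length $n$ and a chain of pattern languages $\{w\}=L_0\subsetneq\dots\subsetneq L_h$ with $h\ge(2+\varepsilon)n$. Present $w$ until the learner conjectures $L_0$. Continue with a text for $L_1$ until it conjectures $L_1$, and so on. This produces a text for $L_h$ with at least $h$ mind changes.

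For the upper bound, the learner lists, up to renaming, the patterns that match all words seen so far. They have length at most $n$, so the list is finite and computable. If exactly one of them maximises $\mu_{11}$, the learner conjectures it, with its variables numbered in order of first occurrence. Otherwise it abstains.

The list only shrinks, so each mind change lowers $\mu_{11}$, whose values here lie between 10 and $11n$. Eventually the list consists exactly of the patterns whose languages contain the target language. By Lemma 2.1 and Theorem 5.2, the target pattern is then the unique maximiser. □

## 7. What remains open

*The right coefficient.* Over two letters, the infimum of the $\lambda$ for which $\mu_\lambda$ is monotone lies in $[21/10,\,11]$. The lower end comes from the average $10/11$ in Lemma 3.1, and a better mixture of short patterns would raise it.

*Three letters.* The construction of §4 needs patterns whose average delay is below one letter per constraint. Lemma 3.1 uses the binary alphabet to obtain them, and we know no ternary analogue.

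*The shortest counterexample.* By [7], a binary counterexample involves a pattern of length at least 9. The patterns of §4 are enormously longer. We also do not know whether both patterns can be terminal-free.

*Question 1.* Formula (1) was the algorithm proposed in [8], and over two letters it is incorrect. Theorem 5.2 determines the binary inclusion depth up to a constant factor. Whether its exact value is computable is not settled here.
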